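\documentclass[times, 10pt]{article}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}

\newcommand{\bN}{{\bf N}}
\newcommand{\ba}{{\bf a}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Random Partitions Whose Number of Blocks\\ Is a Markov Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Let $S_n$ be the number of blocks that a random partition induces on $\{1,\ldots,n\}$. Nacu asked for which random partitions $S_n$ is a Markov chain. We answer this for exchangeable and for partially exchangeable partitions, of a finite set or of $\bN$. On $\bN$, each partially exchangeable solution is built from a sequence of probability measures on $[0,1]$, and the exchangeable solutions are the Gibbs partitions and two degenerate families. If none of the measures is the point mass at $0$, the solutions built from them are the mixtures of a single increasing family, indexed by a compact subset of $[0,1]$. We compute this family for Chinese restaurants with an arbitrary discount $\alpha_j<1$ at the $j$-th table, which extends the theorem of Gnedin and Pitman for a constant discount.
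\end{abstract}

\section{Introduction}

The number of blocks is a basic statistic of a random partition. In species sampling, for instance, it counts the species seen so far; see~\cite{JP2} for background. We work with two classes of partitions, following~\cite{JP1}. Write $[N]=\{1,\ldots,N\}$ and $[\infty]=\bN$.

\begin{Definition}
Let $\Pi$ be a random partition of $[N]$, $N\le\infty$, and let $\Pi_n$ be its restriction to $[n]$. We call $\Pi$ {\bf partially exchangeable} if, for each $n$, the probability that $\Pi_n$ equals a given partition is a function $p(n_1,\ldots,n_k)$ of the block sizes, listed in the order of the least elements of the blocks. If $p$ is symmetric, $\Pi$ is {\bf exchangeable}.
\end{Definition}

Let $S_n$ be the number of blocks of $\Pi_n$, and let $X_n=S_n-S_{n-1}$ be its increments, with $X_1=1$. For a binary word $x$ of length $n$ that starts with $1$, put $q(x)=P(X_1\ldots X_n=x)$. Nacu~\cite{N} proved that $q$ determines the law of a partially exchangeable partition. He deduced that an exchangeable partition with independent increments is a Chinese Restaurant Process, and he left open the problem of describing all partitions with the following weaker property.

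\begin{Definition}
A random partition is {\bf Markov} if $(S_n)$ is a Markov chain in its own filtration, not necessarily time-homogeneous.
\end{Definition}

Some symmetry has to be assumed, since any binary sequence that starts with $1$ is the increment sequence of some partition. We solve the problem in both classes considered in~\cite{N}. The answer for partitions of $\bN$ uses the following notion.

\begin{Definition}
Let $\rho=(\rho_1,\rho_2,\ldots)$ be probability measures on $[0,1]$. A partially exchangeable partition of $\bN$ has {\bf type} $\rho$ if there are numbers $V_{n,k}\ge0$ such that
\begin{equation}\label{type}
p(n_1,\ldots,n_k)=V_{n,k}\prod_{j=1}^{k-1}\int r^{\,n_1+\ldots+n_j-j}(1-r)^{n_{j+1}-1}\rho_j(dr),
\end{equation}
where $n=n_1+\ldots+n_k$.
\end{Definition}

For a word $x$, let $m_j$ be the number of zeroes that precede its $(j+1)$-st one.

\begin{Theorem}\label{main}
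A partially exchangeable partition of $\bN$ is Markov if and only if it has type $\rho$ for some $\rho$. A random binary sequence with $X_1=1$ has the law of the increments of a partition of type $\rho$ if and only if there are $V_{n,k}\ge0$ such that
\begin{equation}\label{qtype}
q(x)=V_{n,k}\prod_{j=1}^{k-1}\int r^{m_j}\rho_j(dr)
\end{equation}
for all words $x$ of length $n$ with $k$ ones.
\end{Theorem}

Proposition~\ref{finite} below is the version for $[N]$. Its proof gives an explicit test. Write $\nabla w(m)=w(m)-w(m+1)$, and recall that $w$ is {\it completely monotone} if $\nabla^aw\ge0$ for all $a\ge0$. A Markov chain $(S_n)_{n\ge1}$ with $S_1=1$, whose steps $0$ and $1$ always have positive probability, counts the blocks of a partially exchangeable partition exactly when the sequences
\begin{equation}\label{wdef}
w_j(m)=q(1^j0^m1)/q(1^{j+1}0^m),\qquad m\ge0,
\end{equation}
are completely monotone for all $j\ge1$. In particular, independent increments are much less restrictive here than in the exchangeable case.

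\begin{Corollary}\label{indep}
Let $X_1=1$ and let $X_2,X_3,\ldots$ be independent, with $P(X_n=1)=u_n\in(0,1)$. This is the law of the increments of a partially exchangeable partition if and only if the odds $u_n/(1-u_n)$, $n\ge2$, form a completely monotone sequence.
\end{Corollary}

For example, the odds $c\,\phi^{n-1}(n-1)^{\sigma-1}$ with $c>0$, $0<\phi\le1$ and $\sigma<1$ qualify. These are used in~\cite{ZROD} to model species discoveries. \\

Next we turn to exchangeable partitions. For real $\kappa$ let
$$W_\kappa(n_1,\ldots,n_k)=\prod_{j=1}^k\ \prod_{i=0}^{n_j-2}(1+i\kappa).$$
Let $W_\infty$ be $1$ if at most one $n_j$ exceeds $1$, and $0$ otherwise. The exchangeable partitions of $\bN$ with $p=V_{n,k}W_\kappa$ for some $0\le\kappa<\infty$ are the {\it Gibbs partitions} of Gnedin and Pitman~\cite{GP}, with discount $\alpha=1-1/\kappa\in[-\infty,1)$.

\begin{Theorem}\label{exch}
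An exchangeable partition of $[N]$, $N\le\infty$, is Markov if and only if there are $\kappa\in[-1,\infty]$ and $V_{n,k}\ge0$ such that
\begin{equation}\label{gibbs}
p(n_1,\ldots,n_k)=V_{n,k}W_\kappa(n_1,\ldots,n_k)
\end{equation}
holds whenever $k\ge3$, and also whenever $k=2$, $n<N$ and $P(S_n=2,S_{n+1}=3)>0$.

For $N=\infty$ this is the case if and only if one of the following holds:
\begin{itemize}
\item[(i)] $\Pi$ is a Gibbs partition.
\item[(ii)] Almost surely, at most one block of $\Pi$ is not a singleton.
\item[(iii)] Almost surely, $\Pi$ has at most two blocks or consists of singletons.
\end{itemize}
\end{Theorem}

Negative values of $\kappa$ do occur for finite $N$. Sampling without replacement from classes of equal size $d+1$ gives $\kappa=-1/d$.

It is known that Gibbs partitions are Markov~\cite{GP}. Griffiths and Span\`o~\cite{GS} showed that, given the increments, their frequencies are built from independent beta variables, and characterized them by this kind of conditional independence. The measures $\rho_j$ play the role of those beta laws. De Blasi et al.~\cite{DB} characterized Gibbs partitions by the property that $P(X_{n+1}=1\,|\,\Pi_n)$ depends only on $n$ and $S_n$. For $N=\infty$ and strictly positive $p$, Theorem~\ref{exch} can also be obtained by combining their result with Nacu's. \\

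To complete the description we need to know which arrays $V$ can go with a given $\rho$. The laws of type $\rho$ form a convex set, and a single real parameter distinguishes its extreme points.

\begin{Theorem}\label{simplex}
(a) Suppose no $\rho_j$ is the point mass at $0$. There are a compact set $T\subset[0,1]$ and laws $P_t$, $t\in T$, with $P_t(X_2=1)=t$, such that the laws of type $\rho$ are exactly the mixtures $\int_TP_t\,\nu(dt)$. The probability measure $\nu$ is unique. The law $P_t$ is continuous in $t$, and the process $(S_n)$ is stochastically increasing in $t$.

(b) Let $T_0$ be the set of $t\in T$ for which, $P_t$-almost surely, there are infinitely many blocks and their frequencies add up to $1$. Every nonempty compact subset of the real line is homeomorphic to $T_0$ for some $\rho$ as in (a).
\end{Theorem}

The monotonicity behind (a) was used in~\cite[Lemmas 7 and 9]{GP}, and similar path-crossing arguments are standard for planar directed polymers~\cite{JR}. Part (b) shows that the shape of $T$ depends heavily on $\rho$.

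We determine $T$ for a class that contains the Gibbs partitions with finite discount. Fix real numbers $\alpha_j<1$ and put $A_k=\alpha_1+\ldots+\alpha_k$. If $\rho_j$ is the beta$(j-A_j,1-\alpha_{j+1})$ law, the product in~(\ref{type}) telescopes, and after renaming $V$ we get
\begin{equation}\label{product}
p(n_1,\ldots,n_k)=V_{n,k}\prod_{j=1}^k(1-\alpha_j)_{n_j-1},
\end{equation}
where $(a)_m=a(a+1)\cdots(a+m-1)$. One such law is the Chinese restaurant $Q_\theta$ with discount $\alpha_j$ at table $j$. Under $Q_\theta$, the element $n+1$ joins block $j$ with probability $(n_j-\alpha_j)/(n+\theta)$, and
$$P(X_{n+1}=1\,|\,S_n=k)=(\theta+A_k)/(n+\theta).$$
Call $k\ge1$ a {\it record} if $A_k<A_j$ for all $1\le j<k$, and let $\theta^*=-\inf_{k\ge1}A_k$. The law $Q_\theta$ is defined for all real $\theta\ge\theta^*$. It is also defined for $\theta=-A_k$ with $k$ a record, and then it has exactly $k$ blocks.

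\begin{Theorem}\label{three}
Let $\alpha_j<1$ for all $j$. The extreme laws of the form~(\ref{product}) on partitions of $\bN$ are the partition into singletons, the laws $Q_{-A_k}$ with $k$ a record, and the following.
\begin{itemize}
\item[(i)] If $\theta^*=\infty$: no others.
\item[(ii)] If $\theta^*<\infty$ and $\sum_k(1+|A_k|)^{-2}=\infty$: the laws $Q_\theta$ with $\theta\ge\theta^*$.
\item[(iii)] If $\theta^*<\infty$ and $\sum_k(1+|A_k|)^{-2}<\infty$: the conditional laws $Q_\theta(\,\cdot\,|\,Z=z)$ with $0<z<z^*$. Here $\theta>\theta^*$ is any fixed number,
\begin{equation}\label{Z}
Z=\lim_{n\to\infty}\frac{\theta+1}{\theta+n}\prod_{j=1}^{S_n-1}\Big(1+\frac1{\theta+A_j}\Big),
\end{equation}
$z^*\le\infty$ is the essential supremum of $Z$, and the conditional laws are chosen to be continuous in $z$.
\end{itemize}
\end{Theorem}

In the language of~\cite{K,GP}, this identifies the extreme boundary of the generalised Stirling triangle with multiplicities $n-A_k$. For constant $\alpha_j=\alpha$, the three cases are $\alpha<0$, $\alpha=0$ and $\alpha>0$, and we recover~\cite[Theorem 12]{GP} for finite $\alpha$. The threshold between (ii) and (iii) cannot be seen with a constant discount. For example, if $\alpha_j=j^{-c}/2$ with $c\ge0$, then $Q_\theta$ with $\theta>\theta^*$ is extreme exactly when $c\ge1/2$.

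\section{Proof of Theorem~\ref{main}}

Fix $k\le n$ and put $m=n-k$. For a composition $(n_1,\ldots,n_k)$ of $n$ write $a_j=n_j-1$ and $M_j=a_1+\ldots+a_j$. We regard a function $p$ on these compositions as a linear form on the homogeneous polynomials of degree $m$ in $z_1,\ldots,z_k$, by setting $p[z_1^{a_1}\cdots z_k^{a_k}]=p(n_1,\ldots,n_k)$. Let $s_j=z_1+\ldots+z_j$. An element that starts no block can join any block that is already present. This gives the identity of~\cite[Proposition 5]{N}:
\begin{equation}\label{nacu}
q(10^{e_1}10^{e_2}\ldots10^{e_k})=p[s_1^{e_1}\cdots s_k^{e_k}].
\end{equation}
The monomials in the $s_j$ form a basis, which is why $q$ determines $p$.

\begin{Lemma}\label{equiv}
Suppose $p$ and $q$ are related by~(\ref{nacu}). For any real sequences $w_j$ and any number $V_{n,k}$, the formula
\begin{equation}\label{qw}
q(x)=V_{n,k}\prod_{j<k}w_j(m_j)
\end{equation}
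holds for all words of length $n$ with $k$ ones if and only if
\begin{equation}\label{pw}
p(n_1,\ldots,n_k)=V_{n,k}\prod_{j<k}\nabla^{a_{j+1}}w_j(M_j)
\end{equation}
holds for all compositions of $n$ with $k$ parts.
\end{Lemma}

\begin{proof}
In the variables $r_j=s_j/s_{j+1}$ we have
$$\prod_{j\le k}s_j^{e_j}=s_k^m\prod_{j<k}r_j^{m_j},\qquad
\prod_{j\le k}z_j^{a_j}=s_k^m\prod_{j<k}r_j^{M_j}(1-r_j)^{a_{j+1}}.$$
So each formula says that $p$ agrees, on a basis, with the linear form that sends $s_k^m\prod r_j^{i_j}$ to $V_{n,k}\prod w_j(i_j)$.
\end{proof}

The next result covers finite and infinite $N$ together.

\begin{Proposition}\label{finite}
Let $q$ be the law of a binary sequence indexed by $[N]$, with $X_1=1$. Put $\ell_k=\sup\{n-k:P(S_n=k)>0\}$. Then $q$ is the law of the increments of a partially exchangeable Markov partition if and only if~(\ref{qw}) holds for all words, with $V_{n,k}\ge0$, $w_j(0)=1$ and
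\begin{equation}\label{cm}
\nabla^aw_j(m)\ge0\quad\mbox{whenever }m+a\le\ell_{j+1}.
\end{equation}
In that case the partition is given by~(\ref{pw}).
\end{Proposition}

\begin{proof}
Suppose $q$ comes from a partially exchangeable Markov partition. Put $V_{n,k}=q(1^k0^m)=p[s_k^m]$. All coefficients of $s_k^m$ are positive, so $V_{n,k}>0$ exactly when $P(S_n=k)>0$. Since $q(1^k0^m)$ is nonincreasing in $m$, this happens exactly when $m\le\ell_k$. Define $w_j(m)$ by~(\ref{wdef}) for $m\le\ell_{j+1}$. In all remaining cases put $w_j(0)=1$, and $w_j(m)=0$ for $m>0$.

We prove~(\ref{qw}) by induction on $k$; the case $k=1$ is the definition of $V_{n,1}$. Write $x=x'10^{m-i}$, where $x'$ has $k-1$ ones and $i=m_{k-1}$ zeroes. Two uses of the Markov property give
$$q(x)=\frac{q(x')}{q(1^{k-1}0^i)}\,q(1^{k-1}0^i10^{m-i})
=\frac{q(x')}{q(1^{k-1}0^i)}\cdot\frac{q(1^{k-1}0^i1)}{q(1^k0^i)}\cdot q(1^k0^m),$$
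which is~(\ref{qw}). If a denominator vanishes, then $x$ passes through a state of probability zero and $V_{n,k}w_{k-1}(i)=0$, so both sides of~(\ref{qw}) vanish. Finally, for $m+a\le\ell_{j+1}$ the proof of Lemma~\ref{equiv} gives
$$V_{j+1+m+a,\,j+1}\,\nabla^aw_j(m)=p[s_j^mz_{j+1}^a]\ge0,$$
which proves~(\ref{cm}).

Conversely, assume~(\ref{qw}) and~(\ref{cm}). Again $V_{n,k}=q(1^k0^m)$, and by~(\ref{qw}) this is positive exactly when $m\le\ell_k$. For $\ell_j<m\le\ell_{j+1}$ we have $q(1^j0^m1)=0$, and hence $w_j(m)=0$. Define $p$ by~(\ref{pw}). If $M_j\le\ell_j$ for all $j\le k$, then every factor is nonnegative. Otherwise take the largest $j$ with $M_j>\ell_j$. If $j=k$ then $V_{n,k}=0$, and if $j<k$ then the $j$-th factor is $0$. Thus $p\ge0$.

By Lemma~\ref{equiv}, $p$ defines for each $n$ a partially exchangeable law on partitions of $[n]$ whose increments have law $q$. These laws are consistent, because restriction preserves partial exchangeability and the increments determine the law. The ratio $q(x0)/q(x)=V_{n+1,k}/V_{n,k}$ depends only on $n$ and $k$, so the partition is Markov.
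\end{proof}

For $N=\infty$ we use Pitman's representation theorem~\cite{JP1}. In a partially exchangeable partition of $\bN$, the $j$-th block has an almost sure limiting frequency $F_j$, taken to be $0$ if there is no such block. Put $H_j=F_1+\ldots+F_j$. Given the frequencies, and given $\Pi_n$ with $k$ blocks, $n+1$ joins block $j\le k$ with probability $F_j$ and starts a new block with probability $1-H_k$. Every law of a nondecreasing sequence $(H_j)$ in $[0,1]$ arises in this way. With $J_k=\prod_{j<k}(1-H_j)$, it follows that
\begin{equation}\label{pitman}
p(n_1,\ldots,n_k)=E\Big[J_k\prod_{j\le k}F_j^{n_j-1}\Big],\qquad
q(10^{e_1}\ldots10^{e_k})=E\Big[J_k\prod_{j\le k}H_j^{e_j}\Big].
\end{equation}

In particular $q(1^k0^m)=E[J_kH_k^m]$, so $\ell_k>0$ forces $\ell_k=\infty$. Now take a Markov partition and the sequences $w_j$ constructed above. Each $w_j$ is either completely monotone by~(\ref{cm}), or equal to $(1,0,0,\ldots)$, which is also completely monotone. By Hausdorff's moment theorem, $w_j(m)=\int r^m\rho_j(dr)$ for a probability measure $\rho_j$ on $[0,1]$. Then~(\ref{pw}) and~(\ref{qw}) become~(\ref{type}) and~(\ref{qtype}). Conversely, moment sequences always satisfy~(\ref{cm}). So Lemma~\ref{equiv} and Proposition~\ref{finite} give Theorem~\ref{main}. \qed \\

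When $q$ is positive, (\ref{qw}) forces $w_j$ to be given by~(\ref{wdef}), and the induction above shows that~(\ref{qw}) holds for every Markov chain. This justifies the test stated in the introduction. For independent increments with odds $o_n$ we get $w_j(m)=o_{j+1+m}/o_{j+1}$. Shifts preserve complete monotonicity, so Corollary~\ref{indep} follows.

We will also need to recognize the type from the frequencies. Let $R_1,R_2,\ldots$ have laws $\rho_1,\rho_2,\ldots$, and be independent of each other and of $\Pi$.

\begin{Lemma}\label{freq}
A partially exchangeable partition of $\bN$ has type $\rho$ if and only if, for all $k$ and all Borel $f\ge0$,
\begin{equation}\label{ratio}
E[J_kf(H_1,\ldots,H_k)]=E[J_kf(H_kR_1\cdots R_{k-1},\ldots,H_kR_{k-1},H_k)].
\end{equation}
If there are almost surely infinitely many blocks, this is equivalent to the following. For each $k$, given $H_k=h$ and $H_{k+1},H_{k+2},\ldots$, the vector $(H_j)_{j<k}$ has the law of $(hR_j\cdots R_{k-1})_{j<k}$, weighted by $\prod_{j<k}(1-hR_j\cdots R_{k-1})^{-1}$ and normalized.
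\end{Lemma}

\begin{proof}
By~(\ref{pitman}), formula~(\ref{qtype}) is the same as~(\ref{ratio}) for monomials $f$, and moments determine finite measures on $[0,1]^k$. If there are infinitely many blocks, then $H_j<1$ for all $j$. Apply~(\ref{ratio}) with $l\ge k$ in place of $k$, and divide the measure by $\prod_{j<l}(1-H_j)$. The factors with $j\ge k$ depend only on $H_k,\ldots,H_l$. So the conditional law given $H_k,\ldots,H_l$ is the one stated, and we let $l\to\infty$. Conversely, weighting that conditional law by $J_k$ gives~(\ref{ratio}).
\end{proof}

\section{Exchangeable Markov Partitions}

We now prove Theorem~\ref{exch}. The step that makes $\phi$ linear below is W.~E.~Johnson's argument; see~\cite{Z}. The extra work is needed because $p$ may vanish.

\begin{proof}
Suppose~(\ref{gibbs}) holds in the stated range. Appending a part $1$ does not change $W_\kappa$. So in that range the probability $p(n_1,\ldots,n_k,1)/p(n_1,\ldots,n_k)$ of a new block depends only on $n$ and $k$. For the other states with $k=2$ this probability is $0$, and for $k=1$ there is only one partition. Hence $\Pi$ is Markov.

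Conversely, let $\Pi$ be Markov. Write $\bar p(a_1,\ldots,a_k)=p(a_1+1,\ldots,a_k+1)$, and define $\bar W_\kappa$ in the same way. Put $\sigma(a,b)=\nabla^bw_1(a)$ for $a+b\le\ell_2$. By~(\ref{pw}) with $k=2$, the function $\sigma$ is symmetric and nonnegative. It satisfies $\sigma(0,0)=1$ and
\begin{equation}\label{add}
\sigma(a,b)=\sigma(a+1,b)+\sigma(a,b+1)\qquad(a+b<\ell_2).
\end{equation}
From~(\ref{pw}) and the symmetry of $p$ we get:
\begin{itemize}
\item[($*$)] If two arguments of $\bar p$ vary with a fixed sum, at most $\ell_2$, and the other arguments stay fixed, then $\bar p$ is a constant multiple of $\sigma$ evaluated at those two arguments.
\end{itemize}

Let $\ell=\sup\{a+b:\bar p(a,b,0)>0\}$, so $\ell\le\ell_2$. By exchangeability, $\bar p$ remains positive when an argument is lowered or deleted. So for $k=2$ we must prove~(\ref{gibbs}) when $n-2\le\ell$. Also, if $k\ge3$ and $\bar p(a_1,\ldots,a_k)>0$, then $a_i+a_j\le\ell$ for all $i\ne j$.

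If $\ell\le1$, only states with $n-k\le1$ matter. Each of these has a single composition up to order, so any $\kappa$ will do. If $\ell\ge2$ and $\sigma(1,1)=0$, then $p(2,2)=0$. In this case at most one block is not a singleton, and $\kappa=\infty$ works. From now on let $\ell\ge2$ and $\sigma(1,1)>0$.

By ($*$) we can write
$$\bar p(a,b,0)=C_0(a+b)\sigma(a,b),\qquad \bar p(a,b,1)=C_1(a+b)\sigma(a,b),$$
and $C_0(m)>0$ for $m\le\ell$. We claim that $C_1(m)>0$ for $m<\ell$. For $m=0$ this follows from $\bar p(0,0,1)=\bar p(1,0,0)>0$. For $m\ge1$, (\ref{add}) and $\sigma(1,1)>0$ give $a,b\ge1$ with $a+b=m+1$ and $\sigma(a,b)>0$. Then $\bar p(a,b,0)>0$ and $\sigma(b-1,1)\ge\sigma(b,a)>0$. Applying ($*$) to the last two arguments gives $\bar p(a,b-1,1)>0$, as claimed.

Put $g(m)=C_1(m)/C_0(m+1)>0$. By ($*$) we have $\sigma(b,1)\bar p(a,b+1,0)=\sigma(b+1,0)\bar p(a,b,1)$, that is,
\begin{equation}\label{key}
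\sigma(b,1)\,\sigma(a,b+1)=\sigma(b+1,0)\,g(a+b)\,\sigma(a,b)\qquad(a+b<\ell).
\end{equation}
Let $d=\sup\{b\le\ell:\sigma(b,0)>0\}$, so $d\ge1$. Take $b\le d$ with $b<\ell$. If $\sigma(b,1)$ were $0$, then~(\ref{key}) with $a=0$ would give $\sigma(b+1,0)=0$, contradicting~(\ref{add}). So we may define $\phi(b)=\sigma(b+1,0)/\sigma(b,1)$. We have $\phi(0)=1$ and $\phi(b)>0$ for $b<d$, while $\phi(d)=0$ if $d<\ell$. Equation~(\ref{key}) becomes
$$\sigma(a,b+1)=\phi(b)\,g(a+b)\,\sigma(a,b).$$
Together with symmetry, this shows that $\sigma(a,b)>0$ when $a,b\le d$ and $a+b\le\ell$. If moreover $a+b<\ell$, then~(\ref{add}) gives $\phi(a)+\phi(b)=1/g(a+b)$. Comparing the pairs $(a+1,0)$ and $(a,1)$, we find that $\phi(a)=1+a\kappa$ wherever $\phi$ is defined, with $\kappa=\phi(1)-1\ge-1$. Therefore
\begin{equation}\label{two}
\sigma(a,b)=g(0)\cdots g(a+b-1)\,\bar W_\kappa(a,b)\qquad(a+b\le\ell);
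\end{equation}
both sides vanish if $a$ or $b$ exceeds $d$. This settles $k=2$.

Now fix $n$ and $k\ge3$, and suppose $\bar p(\ba)>0$. By ($*$) we have $a_i\le d$ for all $i$, so $\bar W_\kappa(\ba)>0$. If $\ba'$ is obtained from $\ba$ by moving one unit between two coordinates, then ($*$) and~(\ref{two}) give
$$\bar p(\ba')=\bar p(\ba)\,\bar W_\kappa(\ba')/\bar W_\kappa(\ba).$$
The set where $\bar W_\kappa\ne0$ is defined by a common upper bound, possibly infinite, on the coordinates. It is therefore connected under such moves. So $\bar p/\bar W_\kappa$ is constant on this set and $\bar p$ vanishes outside it, which proves~(\ref{gibbs}).

Finally let $N=\infty$. If $p(2,1,1)=0$ we are in case (iii), and if $p(2,2)=0$ we are in case (ii). Otherwise $\sigma(1,1)>0$, and~(\ref{pitman}) gives $p(n,1,1)=E[J_3F_1^{n-1}]>0$ for all $n$. So $\ell=d=\infty$. Then $\phi$ is always positive, so $0\le\kappa<\infty$, and $\Pi$ is a Gibbs partition. Conversely, each of (i), (ii) and (iii) implies~(\ref{gibbs}) in the stated range.
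\end{proof}

\section{Extreme Partitions of a Given Type}

We turn to Theorem~\ref{simplex}. We identify a partially exchangeable law with the law of its increments. By~(\ref{nacu}) this respects mixtures and limits. It also respects conditioning on tail events of $(S_n)$, since such conditioning preserves partial exchangeability.

Under the hypothesis of (a), all the moments $w_j(m)$ are positive. Let $B_{n,k}$ be the law on words of length $n$ with $k$ ones that is proportional to $\prod_{j<k}w_j(m_j)$. By Theorem~\ref{main}, a law has type $\rho$ exactly when, given $S_n=k$, the first $n$ increments have law $B_{n,k}$. Read backwards in time, the laws $B_{l,k}$ and the laws of type $\rho$ are Markov chains with the same transition probabilities. In particular, any limit of laws $B_{l,k_l}$ as $l\to\infty$ has type $\rho$.

Put $\tau_n(k)=B_{n,k}(X_2=1)$. Let $\|\cdot\|_n$ be the total variation distance on the first $n$ increments.

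\begin{Lemma}\label{couple}
For each $n\ge2$ there is $c_n>0$ with the following property. If $l\ge n$ and $k\le k'\le l$, then $S$ is stochastically smaller under $B_{l,k}$ than under $B_{l,k'}$, and
$$c_n\|B_{l,k}-B_{l,k'}\|_n\le\tau_l(k')-\tau_l(k).$$
\end{Lemma}

\begin{proof}
Run two paths $S$ and $S'$ backwards from $S_l=k$ and $S'_l=k'$, independently until they meet and together from then on. Their difference changes by at most $1$ at each step, so $S\le S'$ throughout. Hence $\tau_l(k')-\tau_l(k)=P(S_2<S'_2)$, while the total variation distance is at most $P(S_n<S'_n)$.

Suppose $S_n=i<i'=S'_n$. The paths with words $10^{n-i}1^{i-1}$ and $1^{i'}0^{n-i'}$ are apart at all times $2,\ldots,n$. So, given this event, $S_2<S'_2$ has probability at least $c_n=\min B_{n,i}(x)^2>0$, where the minimum is over all $i$ and all words of length $n$ with $i$ ones.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{simplex}(a)]
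Consider sequences $(k_l)$ along which $B_{l,k_l}$ converges. By Lemma~\ref{couple}, the limit depends only on $t=\lim\tau_l(k_l)$; call it $P_t$. The lemma also gives $\|P_t-P_{t'}\|_n\le|t-t'|/c_n$. If $t<t'$, then $k_l<k'_l$ for large $l$, so $P_t$ is stochastically increasing in $t$.

Let $P$ have type $\rho$, and let ${\cal T}$ be the tail $\sigma$-field of $(S_n)$. By the reverse martingale theorem, $B_{n,S_n}\to P(\,\cdot\,|\,{\cal T})$ almost surely. Thus $\tau=\lim\tau_n(S_n)$ exists almost surely, and
\begin{equation}\label{tail}
P(\,\cdot\,|\,{\cal T})=P_\tau,\qquad E\tau=P(X_2=1).
\end{equation}
Let $T$ be the set of $t$ for which $P_t$ is defined and $P_t(\tau=t)=1$. Since $\tau$ is ${\cal T}$-measurable, (\ref{tail}) shows that $\tau\in T$ almost surely. So $P=\int_TP_t\,\nu(dt)$, where $\nu$ is the law of $\tau$. In any such representation $\nu$ must be the law of $\tau$, so it is unique. Mixtures of laws of type $\rho$ clearly have type $\rho$.

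It remains to show that $T$ is closed. Let $t_i\in T$ increase to $t$. The laws $P_{t_i}$ converge to a law $P$ of type $\rho$, which dominates each of them. Each $\tau_n$ is nondecreasing, so under $P$ we have $\tau\ge t_i$ almost surely for every $i$. But $E\tau=t$, so $\tau=t$ almost surely, and $t\in T$. Decreasing sequences are treated in the same way.
\end{proof}

Thus a law of type $\rho$ is extreme if and only if $\tau$ is almost surely constant. We will use the following comparison several times. For two paths along which $\tau$ exists,
\begin{equation}\label{compare}
S_n\le S'_n\mbox{ for all large }n\quad\mbox{implies}\quad\tau\le\tau'.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{simplex}(b)]
We may assume that the given compact set $C$ lies in $[1,2]$. Let $\mu$ be a probability measure with support $C$. Let $\Psi(y)=-\log(1-e^{-y})$, which is strictly convex on $(0,\infty)$. We will choose integers $d_i\ge1$ and numbers $\delta_i>0$, with $\delta_1=1/2$ and $\delta_{i+1}\le\delta_i/2$. Put
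$$k_i=d_1+\ldots+d_i,\qquad \eps_1=1,\qquad \eps_{i+1}=\delta_i\eps_i.$$
Let $R_j=1$ unless $j$ is one of the $k_i$. Let $R_{k_i}=\exp(-(\eps_i-\eps_{i+1})\xi_i)$, where the law of $\xi_i$ is proportional to
$$\exp\{-d_i(1-\delta_i)\Psi(\eps_is)\}\,\mu(ds).$$

Consider a law of this type with infinitely many blocks and $H_j\to1$. By Lemma~\ref{freq}, $H_j$ is constant on each range $k_{i-1}<j\le k_i$; write its value there as $e^{-\eps_iy_i}$. Then
$$y_i=\delta_iy_{i+1}+(1-\delta_i)s_i\quad\mbox{for some }s_i\in C.$$
Since $\eps_iy_i\to0$, each $y_i$ is an average of $s_i,s_{i+1},\ldots$, so it lies in $[1,2]$. Hence $y_i$ belongs to $C_i$, the set of points of $[1,2]$ within distance $\delta_i$ of $C$. By Lemma~\ref{freq} again, given $y_{i+1}=y$ and all later values, the law of $s_i$ is proportional to
\begin{equation}\label{kernel}
g_i(y')\exp\big\{d_i\big[\Psi(\eps_iy')-(1-\delta_i)\Psi(\eps_is)\big]\big\}\,\mu(ds),
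\qquad y'=\delta_iy+(1-\delta_i)s.
\end{equation}
Here $g_i$ comes from integrating over $\xi_1,\ldots,\xi_{i-1}$. It is positive and continuous on $[1,2]$, and it involves only the $d_l$ and $\delta_l$ with $l<i$. Let $K_i(y,\cdot)$ be the law of $y'$ under~(\ref{kernel}). This is a weakly continuous kernel on $[1,2]$. Define $u_1(y)=1-e^{-y}$ and $u_{i+1}=K_iu_i$. Then
$$P(X_2=1)=E[1-H_1]=E\,u_i(y_i)\quad\mbox{for every }i.$$

We now choose the parameters by induction. By strict convexity, the bracket in~(\ref{kernel}) is at most $\delta_i\Psi(\eps_iy)$, with equality only at $s=y$. Also, for each $r>0$, the balls of radius $r$ centered in $C$ have $\mu$-measure bounded below. So as $d_i\to\infty$, the law $K_i(y,\cdot)$ concentrates at $y$, uniformly in $y\in C$. Choose $d_i$ so large that
\begin{equation}\label{close}
\int\big(|y'-y|+|u_i(y')-u_i(y)|\big)K_i(y,dy')<2^{-i}
\end{equation}
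for all $y\in C$. Then, by continuity, choose $\delta_{i+1}$ so small that~(\ref{close}) holds on $C_{i+1}$.

By~(\ref{close}) we have $|u_{i+1}-u_i|<2^{-i}$ on $C_{i+1}$. So $u_i$ converges uniformly on $C$ to a continuous function $u$. Moreover $|u_i-u_l|\le2^{1-l}$ on $C_i$ for $l<i$. It follows that $u_i(y_i)\to u(c)$ whenever $y_i\in C_i$ and $y_i\to c$.

Let $t\in T_0$. By~(\ref{close}), $y_i$ converges $P_t$-almost surely to a point of $C$. By Lemma~\ref{freq}, conditioning on this limit preserves the type. Since $P_t$ is extreme, the limit is a constant $c$, and $t=\lim E\,u_i(y_i)=u(c)$.

Conversely, fix $c\in C$. Start from $y_l=c$, run the kernels $K_{l-1},\ldots,K_1$, and take a weak limit point as $l\to\infty$. The limit has the backward kernels $K_i$, and $E|y_i-c|\le2^{1-i}$ by~(\ref{close}). By Pitman's theorem and Lemma~\ref{freq}, it defines a law of type $\rho$ with infinitely many blocks, $H_j\to1$ and $y_i\to c$. Almost all of its extreme components share these properties. Hence $u(c)\in T_0$, and $y_i\to c$ almost surely under $P_{u(c)}$. So $u$ is a continuous bijection from the compact set $C$ onto $T_0$, and therefore a homeomorphism.
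\end{proof}

\section{Restaurants with Varying Discounts}

We finish with the proof of Theorem~\ref{three}. Write $\beta_j=1-\alpha_j$ and $\lambda_j=\theta+A_j$, with $\lambda_0=\theta$. The law $Q_\theta$ has the form~(\ref{product}), with
\begin{equation}\label{Vtheta}
V_{n,k}=\lambda_1\cdots\lambda_{k-1}/(\theta+1)_{n-1}.
\end{equation}
Put $t(\theta)=Q_\theta(X_2=1)=(\theta+\alpha_1)/(\theta+1)$. This is continuous and increasing in $\theta$, and we set $t(\infty)=1$. The partition into singletons is the extreme law $P_1$.

The total number of blocks is a tail variable, so it is constant under an extreme law. Suppose it equals $k<\infty$. Then $H_k=1$ and $J_k>0$. By~(\ref{ratio}), the law of $(F_1,\ldots,F_k)$ weighted by $J_k$ is a multiple of the Dirichlet$(\beta_1,\ldots,\beta_k)$ law. So $1/J_k$ must be integrable under this Dirichlet law. There $J_k=\prod_{j<k}U_j^{k-j}$, where the $U_j=(1-H_j)/(1-H_{j-1})$ are independent beta$(\beta_{j+1}+\ldots+\beta_k,\beta_j)$ variables. Integrability means that $\beta_{j+1}+\ldots+\beta_k>k-j$ for all $1\le j<k$, that is, $k$ is a record.

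Conversely, let $k$ be a record. Every law of the form~(\ref{product}) with exactly $k$ blocks has the same constant $\tau=\lim\tau_n(k)$. So $Q_{-A_k}$ is the only such law, and it is extreme.

By~(\ref{compare}), an extreme law $P_t$ with infinitely many blocks has $t\ge t(-A_k)$ for all records $k$. Hence
\begin{equation}\label{lower}
t\ge t(\theta^*).
\end{equation}
If $\theta^*=\infty$ this forces $t=1$, which proves (i). In the other two cases it is enough to find an extreme law for each $t$ in $[t(\theta^*),1)$.

\begin{Lemma}\label{kak}
Let $\theta^*<\theta<\theta'$. Then $Q_\theta$ and $Q_{\theta'}$ are mutually singular if $\sum_k(1+|A_k|)^{-2}=\infty$, and equivalent otherwise.
\end{Lemma}

\begin{proof}
Under $Q_\theta$ we have $1-H_k=U_1\cdots U_k$, where the $U_j$ are independent beta$(\lambda_j,\beta_j)$ variables. This is a residual allocation model as in~\cite{JP1}. To check it, substitute these frequencies in~(\ref{pitman}). Since $\lambda_j+\beta_j=\lambda_{j-1}+1$, the product telescopes to~(\ref{product}) with~(\ref{Vtheta}). In the same way, $L_k=U_1\cdots U_k$ satisfies
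$$EL_k^s=\frac{\Gamma(\theta+1)}{\Gamma(\theta+1+s)}\,\frac{\Gamma(\lambda_k+s)}{\Gamma(\lambda_k)}\prod_{j=1}^{k-1}\frac{\lambda_j}{\lambda_j+s}.$$
Take $s=\theta'-\theta$. On $(U_1,\ldots,U_k)$, the density of $Q_{\theta'}$ with respect to $Q_\theta$ is $L_k^s/EL_k^s$. So the Hellinger affinity $EL_k^{s/2}/(EL_k^s)^{1/2}$ is a constant multiple of
$$\frac{\Gamma(\lambda_k+s/2)}{\sqrt{\Gamma(\lambda_k)\Gamma(\lambda_k+s)}}\ \prod_{j=1}^{k-1}\Big(1-\frac{s^2}{(2\lambda_j+s)^2}\Big)^{1/2}.$$
Since $\lambda_j\ge\theta-\theta^*>0$, the first factor is bounded away from $0$ and $\infty$, and $\lambda_j$ is comparable to $1+|A_j|$. So the affinity tends to $0$ exactly when the series diverges. Kakutani's theorem~\cite{Ka} states that two product measures with equivalent factors are singular if the affinity tends to $0$, and equivalent otherwise. The conclusion passes to the partitions, because the frequencies are functions of the partition, and the law of the partition given its frequencies does not involve $\theta$.
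\end{proof}

\begin{proof}[Proof of Theorem~\ref{three}(ii)]
Let $\theta^*<\theta<\theta'$. By~(\ref{Vtheta}), the likelihood ratio of $Q_{\theta'}$ to $Q_\theta$ on $\Pi_n$ is an increasing function of $S_n$. By Lemma~\ref{kak}, it tends to $0$ almost surely under $Q_\theta$, and to $\infty$ almost surely under $Q_{\theta'}$. So independent paths $S$ and $S'$ with these two laws satisfy $S_n<S'_n$ for all large $n$.

By~(\ref{compare}) and~(\ref{tail}), it follows that $\tau\le E\tau'=t(\theta')$ almost surely. Letting $\theta'\downarrow\theta$ gives $\tau\le t(\theta)=E\tau$. Thus $\tau$ is constant and $Q_\theta$ is extreme. The extreme laws form a closed set by Theorem~\ref{simplex}(a), so $Q_{\theta^*}$ is extreme as well. These laws account for all of $[t(\theta^*),1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{three}(iii)]
We work under $Q_\theta$. The expression inside the limit in~(\ref{Z}) is the likelihood ratio of $Q_{\theta+1}$ to $Q_\theta$ on $\Pi_n$. By Lemma~\ref{kak} and its proof, the limit exists, and
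$$Z=dQ_{\theta+1}/dQ_\theta=\lim_k L_k/EL_k\in(0,\infty).$$
Let $\eta_j=-\log U_j$. Its density $f_j$ on $(0,\infty)$ is proportional to $e^{-\lambda_jx}(1-e^{-x})^{\beta_j-1}$. We have $-\log Z=\eta_1+Y$, where
$$Y=\lim_k\,(\eta_2+\ldots+\eta_k+\log EL_k)$$
is independent of $\eta_1$. The numbers $\log EL_k$ decrease to a limit $y^*\ge-\infty$, and $Y\ge y^*$. Each sum $\eta_2+\ldots+\eta_k$ is arbitrarily small with positive probability, and the independent remainder tends to $0$. So $y^*$ is the essential infimum of $Y$, and $z^*=e^{-y^*}$.

We claim that $Y$ has a density $f_Y$ which is bounded on $[y,\infty)$ for every $y>y^*$. Suppose first that $\sum\beta_j=\infty$. Each $f_j$ is at most a constant times the gamma density with shape $\min(\beta_j,1)$ and rate $(\theta-\theta^*)/2$. So some finite sum $\eta_2+\ldots+\eta_k$ has a bounded density, and then so does $Y$.

Suppose instead that $\sum\beta_j<\infty$. Then $y^*$ is finite, because $EL_k=\prod_{j\le k}\lambda_j/(\lambda_j+\beta_j)$, and $Y-y^*=\sum_{j\ge2}\eta_j$. The integral formula for the digamma function gives
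$$Ee^{-s(Y-y^*)}=\exp\Big\{-\int_0^\infty(1-e^{-sx})\frac{h(x)}x\,dx\Big\},\qquad
h(x)=\sum_{j\ge2}e^{-\lambda_jx}\,\frac{1-e^{-\beta_jx}}{1-e^{-x}}.$$
The function $h$ is bounded, since $1-e^{-\beta_jx}\le\beta_jx$ and $\lambda_j\ge\theta-\theta^*$. Differentiating in $s$ shows that the law $\pi$ of $Y-y^*$ satisfies $x\,\pi(dx)=(h*\pi)(x)\,dx$. As $\pi$ has no atom at $0$, it has a density at most $(\sup h)/x$. This proves the claim.

The function $f_1$ is integrable, positive and continuous on $(0,\infty)$, and it is bounded outside each neighborhood of $0$. We have just seen that $f_Y$ is bounded, except possibly near a finite $y^*$. Hence the density $f_1*f_Y$ of $-\log Z$ is positive and continuous on $(y^*,\infty)$. The same holds for $(e^{-x}f_1)*f_Y$. Given the frequencies, $X_2=1$ has probability $U_1=e^{-\eta_1}$. So the ratio of these two convolutions gives a continuous function $v$ on $(0,z^*)$ with
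$$Q_\theta(X_2=1\,|\,Z)=v(Z).$$

Now consider paths along which both $Z$ and $\tau$ exist. If $Z<Z'$ for two of them, then~(\ref{Z}) gives $S_n<S'_n$ for large $n$, and so $\tau\le\tau'$. Therefore all but countably many values of $Z$ are compatible with at most one value of $\tau$. Since $Z$ has no atoms, $\tau$ is almost surely a nondecreasing function of $Z$. Since $Z$ is ${\cal T}$-measurable, (\ref{tail}) identifies this function:
$$\tau=v(Z),\qquad Q_\theta(\,\cdot\,|\,Z)=P_{v(Z)}.$$
So $v$ is nondecreasing, and it takes its values in the closed set $T$. For almost every $z$ we have $P_{v(z)}(Z=z)=1$, so $v$ is not constant on any interval. Thus $v$ is strictly increasing, and its range is an open interval $I$.

By~(\ref{lower}) we have $I\subset(t(\theta^*),1)$. On the other hand, each $Q_{\theta'}$ with $\theta'>\theta^*$ is equivalent to $Q_\theta$. So under $Q_{\theta'}$ the variable $\tau$ lies in $I$, and hence so does its mean $t(\theta')$. Therefore $I=(t(\theta^*),1)$, and the extreme laws with parameter in this interval are the laws $P_{v(z)}$ with $0<z<z^*$. Finally, in case (iii) we have $A_k\to\infty$, so $\theta^*=-A_k$ for some record $k$. The endpoint $t(\theta^*)$ thus belongs to a law already on the list.
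\end{proof}

\end{document}
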